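# Lower Bounds for Cauchy Trajectories of Homogeneous Non-Hessian Metrics in Semidefinite Programming

Claude

*Autonomous unpublished manuscript*

**Abstract** For the Hessian metric of a barrier, the Cauchy trajectory of a semidefinite program issued from the analytic center is the central path. We show that, for homogeneous metrics, the speed of this path cannot be retained without the Hessian property. Let $g$ be any $C^1$ non-Hessian Riemannian metric on the positive definite matrices of a fixed order, with $g_{cZ}=c^{-\theta}g_Z$ for some $\theta\ge1$, and let scalar blocks carry the metric $dx^2/x^\theta$. For all large $n$ we construct a normalized program of order $n$, with one matrix block and a five-dimensional feasible set. Its trajectory from the identity removes only an arbitrarily small fixed fraction of the optimality gap up to time $\exp(c\sqrt n)$ if $\theta>1$, and up to time $cn^{1/5}$ if $\theta=1$. The trace barrier of the same degree reaches any fixed relative accuracy in time $O(1)$ and $O(\log n)$, respectively. In particular, among the homogeneous kernel metrics that extend the affine-scaling metric of linear programming, only the Hessian of $-\log\det$ always reaches a fixed relative accuracy in polynomial time.

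**Keywords** Cauchy trajectory · Central path · Hessian metric · Semidefinite programming · Lower bounds

## 1 Introduction

The central path of a linear program is a curve of steepest descent, or Cauchy trajectory, for the metric defined by the Hessian of the barrier; see Bayer and Lagarias [1] and Iusem et al. [2]. Da Cruz Neto et al. [3] carried this fact over to semidefinite programming. They also showed that the generalized proximal sequence lies on the same curve, the time of the trajectory being the sum of the proximal step sizes. López and Ramírez [4] studied these curves for spectral barriers. Rates of convergence for Hessian metrics are given by Alvarez et al. [5] and, for linear programs, by Müller et al. [6].

The Hessian hypothesis is mild in linear programming, since every separable metric on the orthant satisfies it. For matrices it is a real restriction. The metric $\sum_i dx_i^2/x_i^\theta$ has infinitely many extensions among the homogeneous kernel metrics of Hiai and Petz [7], and only one of them is a Hessian. The others include the log-Euclidean metric [8] and the Bures–Wasserstein metric. The latter underlies one of the dynamics proposed for semidefinite programming by Gao et al. [9]. The trajectories of such metrics need not be central paths, but one could hope that they are about as fast.

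The closest earlier result is due to Alvarez et al. [5]. They proved that the Hessian metrics are exactly those for which all the vector fields $x\mapsto x-y$ are gradients. Thus the usual Lyapunov argument requires a Hessian, but this gives no lower bound for other metrics. Muramatsu [10] and Muramatsu and Vanderbei [11] showed that certain specific affine-scaling methods can converge to nonoptimal points. Bolte and Pauwels [12] constructed a Hessian trajectory without a limit, although its objective values converge. We know of no published lower bound that applies to every homogeneous non-Hessian metric.

We prove such a bound for all degrees $\theta\ge 1$. No invariance is assumed, and the metric may be arbitrarily close to a Hessian one. The programs have constant trace and a cost matrix of norm one, and the trajectory starts at the identity, which is the analytic center for the trace barriers. For $\theta>1$ the trajectory makes almost no progress up to time $\exp(c\sqrt n)$, whereas the central path of the corresponding trace barrier needs a time independent of $n$. This range contains the degrees of the barriers $-\log\det X$ and $\operatorname{tr}X^{-1}$ considered in [3]. For $\theta=1$ we obtain the weaker separation of $n^{1/5}$ from $\log n$. For $\theta\geq2$ we also bound the length of the trajectory, which does not depend on its parametrization.

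The construction combines two known ideas. Redundant linear inequalities can bend a central path, as in Deza et al. [13]. Rapid oscillation against a nonclosed differential form produces a steady drift, as in nonholonomic control; see Brockett [14]. We use redundant inequalities to make one matrix block run through loops while it shrinks. The resulting drift outweighs the cost of one variable, which then moves away from its optimal value.

Section 2 fixes the class of problems. Section 3 introduces the metrics and gives the upper bound in the Hessian case. The programs are built in Sect. 4, and their trajectories are analyzed in Sect. 5.

### 1.1 Notation and Terminology

We write $S^n$ for the symmetric matrices of order $n$ and $S^n_{++}$ for the positive definite ones. The inner product is $\langle X,Y\rangle=\operatorname{tr}XY$, and $\operatorname{Diag}$ forms block-diagonal matrices. A Riemannian metric on $S^d_{++}$ is written $g_Z(U,V)=\langle G_ZU,V\rangle$. It is *Hessian* if $G_Z=\nabla^2\varphi(Z)$ for some function $\varphi$.

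Throughout, $\theta\ge1$ is fixed and $p=\theta-1$. The function $f\ge 0$ on $(0,\infty)$ is defined by $f''(x)=x^{-\theta}$ and $f(1)=f'(1)=0$. We also use

$$h(x)=\int_{1-x}^{1+x}y^{-\theta}\,dy\quad(|x|<1),\qquad \psi(x)=(1+e^x)^{-\theta}\quad(x\in\mathbb R).$$

The map $h$ is a diffeomorphism onto $\mathbb R$, and

$$h'(x)=(1+x)^{-\theta}+(1-x)^{-\theta},\qquad p\,h(x)=(1-x)^{-p}-(1+x)^{-p}.\tag{1}$$

## 2 Preliminaries

We consider the problem

$$\text{(P)}\qquad \min\{\langle C,X\rangle:\ \mathcal AX=b,\ X\succeq0\},\qquad X\in S^n .$$

It is called *normalized* if the following conditions hold:

(A1) $\mathcal AI=b$, and $\mathcal AX=b$ implies $\operatorname{tr}X=n$;

(A2) $0\preceq C\preceq I$.

A normalized problem has a compact feasible set, and both it and its dual are strictly feasible. With $X^*$ an optimal solution, the *relative gap* of a feasible point is

$$\Delta(X)=\langle C,X-X^*\rangle/n\in[0,1].$$

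Let $g$ be a $C^1$ metric on the strictly feasible set. Its *Cauchy trajectory* is the unique maximal strictly feasible solution of

$$g_X(\dot X,V)+\langle C,V\rangle=0\quad\text{for all }V\in\operatorname{Null}(\mathcal A),\qquad X(0)=I.\tag{2}$$

Taking $V=\dot X$ gives $\int_0^tg_X(\dot X,\dot X)\le n$. By the Cauchy–Schwarz inequality, the Riemannian length satisfies

$$\operatorname{length}\big(X|_{[0,t]}\big)\le\sqrt{nt}.\tag{3}$$

## 3 Homogeneous Metrics and Central Paths

Fix $d\ge2$ and a $C^1$ metric $g$ on $S^d_{++}$. For $n>d$, we equip the positive definite matrices of the form $X=\operatorname{Diag}(Z,x_1,\dots,x_{n-d})$ with the metric

$$g^{(n)}=g_Z(dZ,dZ)+\sum_i x_i^{-\theta}dx_i^2.\tag{4}$$

Our lower bound requires two assumptions:

(A3) $g_{cZ}=c^{-\theta}g_Z$ for all $c>0$ and $Z\in S^d_{++}$;

(A4) $g$ is not Hessian.

The main examples are the kernel metrics of [7]. A *kernel of degree $\theta$* is a smooth, positive, symmetric function $M$ on $(0,\infty)^2$ that is homogeneous of degree $\theta$ and has $M(1,1)=1$. For $X=Q\operatorname{Diag}(\lambda)Q^T$ with $Q$ orthogonal, it defines the metric

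$$g^M_X(U,V)=\sum_{i,j}\frac{(Q^TUQ)_{ij}(Q^TVQ)_{ij}}{M(\lambda_i,\lambda_j)}$$

in every order. On the block-diagonal matrices above, $g^M$ has the form (4), and (A3) holds. By the divided-difference formula for the derivative of a matrix function [15, Sect. 6.6], the Hessian of the *trace barrier* $\varphi_\theta(X)=\operatorname{tr}f(X)$ is the metric of the kernel

$$M_\theta(a,b)=\frac{a-b}{f'(a)-f'(b)}.$$

**Lemma 3.1** *Let $M$ be a kernel of degree $\theta$. Then $g^M$ is Hessian on $S^2_{++}$ if and only if $M=M_\theta$.*

*Proof* Suppose that $G=\nabla^2\varphi$. All matrices on the segment from $I$ to $Z$ commute with $Z-I$. Hence

$$\nabla\varphi(Z)-\nabla\varphi(I)=\int_0^1\big(I+t(Z-I)\big)^{-\theta}(Z-I)\,dt=f'(Z).$$

Differentiation gives $G=\nabla^2\varphi_\theta$, so $M=M_\theta$. The converse was noted above. □

**Example 3.1** For $\theta=2$ we have $M_2(a,b)=ab$, which gives the Hessian of $-\log\det X$. Every kernel of degree two yields the affine-scaling metric on diagonal matrices. The log-Euclidean kernel $((a-b)/(\log a-\log b))^2$ satisfies (A4). So does $ab+\alpha(a-b)^2$ for every $\alpha>0$.

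**Example 3.2** The metric $\operatorname{tr}(X^{-\theta/2}UX^{-\theta/2}V)$ has kernel $(ab)^{\theta/2}$, and it satisfies (A4) for every $\theta\geq 1$ other than $2$. For $\theta=3$ it agrees on diagonal matrices with the Hessian of $\frac12\operatorname{tr}X^{-1}$.

**Example 3.3** The kernel $M_1$ gives the Hessian of $\operatorname{tr}(X\log X)$. The Bures–Wasserstein kernel $(a+b)/2$ satisfies (A4).

We now record the standard estimate with which our lower bound will be compared. For each $P\in S^n$, the function $\varphi_\theta+\langle P,\cdot\rangle$ has a unique minimizer on the feasible set of a normalized problem. This minimizer is positive definite because $f'(0+)=-\infty$. It is characterized by

$$\nabla\varphi_\theta(X)+P\perp\operatorname{Null}(\mathcal A),\tag{5}$$

and it depends smoothly on $P$. For $P=0$ it equals $I$. Differentiating (5) with $P=tC$ shows that the central path is the Cauchy trajectory of $\nabla^2\varphi_\theta$. This is the argument of [3, Theorem 5.1].

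**Proposition 3.1** *Let $0<\varepsilon<1$. For every normalized problem, the Cauchy trajectory of $\nabla^2\varphi_\theta$ satisfies $\Delta(X(t))\le\varepsilon$ whenever*

$$t\ge\frac2\varepsilon\Big(f(\varepsilon/2)+\int_1^ny^{-\theta}dy\Big).$$

*Proof* Let $Y=(1-\varepsilon/2)X^*+(\varepsilon/2)I$, so that $\Delta(Y)\le\varepsilon/2$. The eigenvalues of $Y$ lie in $[\varepsilon/2,n]$ and add up to $n$. Since $f$ decreases on $(0,1]$ and $f(x)\le xf'(n)$ on $[1,n]$, we have

$$\varphi_\theta(Y)\le n\big(f(\varepsilon/2)+f'(n)\big).\tag{6}$$

The minimality of $X(t)$ gives $t\langle C,X(t)-Y\rangle\le\varphi_\theta(Y)$, and the claim follows. □

## 4 A Family of Semidefinite Programs

In this section we assume (A3) and (A4). The first lemma extracts a loop from the failure of the Hessian property. The integrability criterion in its proof is classical; see [5, 16].

**Lemma 4.1** *There exist $E\in S^d_{++}$, a linear map $B:\mathbb R^3\to S^d$ and a smooth $1$-periodic curve $\gamma:\mathbb R\to(-\frac12,\frac12)^3$ such that:*

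(i) *$\gamma(0)=0$, and $I+B\gamma(x)\succ0$ for all $x$;*

(ii) *each $h\circ\gamma_j$ is a trigonometric polynomial;*

(iii) *the function $q(x)=g_{I+B\gamma(x)}(B\gamma'(x),E)$ has mean value $4$.*

*Proof* Consider the one-forms $\alpha_E=g(\cdot,E)$. Suppose that $\alpha_E$ is closed for all $E\succ0$. By linearity it is then closed for all $E\in S^d$. As $S^d_{++}$ is convex, $G$ is the derivative of a map $\Psi:S^d_{++}\to S^d$. Since $G$ is symmetric, $\Psi$ is a gradient, contrary to (A4).

Thus $(d\alpha_E)_{Z_0}(U,V)\ne0$ for some $E,Z_0\succ0$ and $U,V\in S^d$. By Green's theorem, $\alpha_E$ has nonzero integral over a small circle about $Z_0$ in the plane directed by $U$ and $V$. Join $I$ to this circle by a segment, traversed once in each direction, and parametrize the resulting loop smoothly. Put

$$Bu=\Lambda\big(u_1(Z_0-I)+u_2U+u_3V\big).$$

For large $\Lambda$, the loop has the form $I+B\gamma$, where $\gamma$ is a smooth closed curve in $(-\frac12,\frac12)^3$ with $\gamma(0)=0$.

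Approximate each $h\circ\gamma_j$ in the $C^1$ norm by a trigonometric polynomial vanishing at $0$, and apply $h^{-1}$. A sufficiently close approximation satisfies (i) and (ii), and the integral of $\alpha_E$ remains nonzero. Reversing the orientation if necessary and multiplying $E$ by a positive number, we obtain (iii). □

The next lemma expresses a periodic signal through translates of $\psi$. As in Wiener's approximation theorem, it rests on a Fourier transform without zeros.

**Lemma 4.2** *Let $\omega$ be a real trigonometric polynomial. There is a constant $K$ with the following property. For all integers $L,m\ge1$, put $a_i=-L-1+i(3L+2)/m$. Then there are numbers $c_1,\dots,c_m$ with $|c_i|\le KL/m$ and*

$$\Big|\omega(\tau)-\sum_{i=1}^mc_i\psi(\tau-a_i)\Big|\le K\Big(e^{-L}+\frac{L^2}m\Big),\qquad0\le\tau\le L.$$

*Proof* The function $-\psi'$ is a probability density, with mass at most $(1+\theta)e^{-L}$ outside $[-L,L]$. The substitution $y=e^x$ turns its Fourier transform into a beta integral:

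$$-\int_{\mathbb R}\psi'(x)e^{-\mathrm i\nu x}dx=\frac{\Gamma(1-\mathrm i\nu)\Gamma(\theta+\mathrm i\nu)}{\Gamma(\theta)}\neq0\qquad(\nu\in\mathbb R).$$

Hence $\omega=\tilde\omega*(-\psi')$ for a real trigonometric polynomial $\tilde\omega$.

Let $\chi$ be a smooth cutoff with values in $[0,1]$, equal to $1$ on $[-L,2L]$ and supported in $[-L-1,2L+1]$. We take its first two derivatives bounded independently of $L$. For $\tau\in[0,L]$, replacing $\tilde\omega$ by $\chi\tilde\omega$ changes the convolution by $O(e^{-L})$. Integration by parts then gives

$$\omega(\tau)=-\int_{-L-1}^{2L+1}(\chi\tilde\omega)'(a)\,\psi(\tau-a)\,da+O(e^{-L}).$$

The integrand is bounded and Lipschitz in $a$, uniformly in $L$ and $\tau$. Its Riemann sum at the points $a_i$ therefore has error $O(L^2/m)$ and coefficients $O(L/m)$. □

Fix $E$, $B$ and $\gamma$ as in Lemma 4.1. Choose a compact neighborhood $\mathcal U\subset(-\frac12,\frac12)^3$ of the image of $\gamma$, and $\beta_0\in(0,1]$, such that

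$$I+B\xi+xE\succ0\qquad\text{for }\xi\in\mathcal U,\ |x|\le\beta_0.\tag{7}$$

Let $0<\varepsilon<1$. The program depends on a number $\beta\in(0,\beta_0]$ with $\beta\operatorname{tr}E\le\varepsilon/3$, and on integers $H\ge d+10$, $L\ge1$ and $n$. We set

$$m=H^2L^2,\qquad R=H^3L^2,\qquad\text{and require}\qquad n\ge9R/\varepsilon.\tag{8}$$

Until the end of the proof of Theorem 5.1, constants implied by $O(\cdot)$ may depend on $g$, on the objects just fixed and on $\beta$. They do not depend on $H$, $L$ or $n$.

For $j=1,2,3$, apply Lemma 4.2 to

$$\omega_j(\tau)=\Big(\frac d{d\tau}+p\Big)h\big(\gamma_j(\tau/\beta)\big),\tag{9}$$

and denote the coefficients by $c_{ij}$. Put

$$\sigma_i=e^{-a_i},\qquad\eta_{ij}=Hc_{ij}(1+\sigma_i)^{-p}.$$

Then

$$\eta_{ij}=O\big(1/(HL)\big),\qquad\sum_i|\eta_{ij}|=O(HL),\qquad\sum_i\eta_{ij}^2=O(1).\tag{10}$$

The variables are $s\in\mathbb R$, $u\in\mathbb R^3$ and $w\in\mathbb R$. The block-diagonal matrix $X(s,u,w)$ begins with the following blocks:

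(B1) the matrix $Z=sI+Bu+\beta(w-s)E$;

(B2) the scalar $w$;

(B3) $H$ copies of each of $s+u_j$ and $s-u_j$, for $j=1,2,3$;

(B4) the scalars $(s+\sigma_i)/(1+\sigma_i)+\eta_{ij}u_j$, for $1\le i\le m$ and $j=1,2,3$;

(B5) $R$ copies of $s$.

These blocks have total order $n_1=d+1+6H+3m+R\le 2R$. Their total trace has the form

$$n_1+\rho(s-1)+\ell^Tu+\kappa(w-1),$$

where

$$R\le\rho=R\big(1+O(1/H)\big),\qquad\ell=O(HL),\qquad\kappa=1+\beta\operatorname{tr}E.\tag{11}$$

Two more groups of blocks make the trace constant:

(B6) $R$ copies of $1+\rho(1-s)/R$;

(B7) $N=n-n_1-R$ copies of $1-\big(\ell^Tu+\kappa(w-1)\big)/N$.

By (8), $N\ge(1-\varepsilon/3)n\geq R$. Let $\mathcal AX=b$ describe the image of the affine map $X(s,u,w)$. Let $C$ be diagonal, with entries $0$ in the positions (B2) and (B6), and $1$ elsewhere. Then

$$\langle C,X(s,u,w)\rangle=n-R-\rho+\rho s-w.\tag{12}$$

The cost favors small $s$ and large $w$. As $s$ decreases, the blocks (B4) will make $u/s$ follow $\gamma$. The block (B1) will then force $w$ to shrink with $s$.

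**Lemma 4.3** *This problem is normalized, and its feasible set has dimension five. Every feasible point with $w\le2$ has $\Delta\ge1-\varepsilon$.*

*Proof* The affine map is injective, its values have trace $n$, and $X(1,0,1)=I$. This proves the first statement.

The point $Y=X(0,0,1+N/\kappa)$ is feasible because $E\succ0$. Every feasible point has $s\ge0$. If also $w\le2$, then (12) gives

$$\langle C,X-Y\rangle\ge\frac N\kappa-1\ge\frac{1-\varepsilon/3}{1+\varepsilon/3}\,n-1\ge(1-\varepsilon)n,$$

since $n\ge3/\varepsilon$. □

## 5 Cauchy Trajectories of Non-Hessian Metrics

We keep the setting of Sect. 4 and describe the trajectory of $g^{(n)}$ in the coordinates

$$s=e^{-\tau},\qquad u=s\xi,\qquad w=sr,$$

on the region

$$\mathcal K=\{(\tau,\xi,r):\ 0\le\tau\le L,\ \xi\in\mathcal U,\ 0<r\le2\}.$$

Along a curve, a prime denotes $d/d\tau$. We encode the velocity and the time scale by $(\zeta,v,\mu)\in\mathbb R^5$, where

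$$\xi'=\zeta,\qquad r'=r-r^\theta v,\qquad t'=\mu e^{p\tau}.\tag{13}$$

Thus $u'=s(\zeta-\xi)$ and $w'=-sr^\theta v$. For the matrix block we have $Z=sW$ and $Z'=sD$, with

$$W=I+B\xi+\beta(r-1)E,\qquad D=B(\zeta-\xi)-I+\beta(1-r^\theta v)E.\tag{14}$$

By (7), $W$ lies in a compact convex subset of $S^d_{++}$ that can be chosen independently of $\beta$.

**Lemma 5.1** *Let $\delta=1/H+e^{-L}$ be sufficiently small. There are $C^1$ functions $\zeta,v,\mu$ on $\mathcal K$, all of size $O(1)$, such that*

$$h'(\xi_j)\zeta_j+p\,h(\xi_j)=\omega_j(\tau)+O(\delta),\qquad j=1,2,3,\tag{15}$$

$$\mu=1+\big(s/(2-s)\big)^\theta+O(\delta),\tag{16}$$

$$v=\beta\,g_W(D,E)-\mu+O(\delta).\tag{17}$$

*As long as it remains in $\mathcal K$, the solution of (13) with $\xi(0)=0$, $r(0)=1$ and $t(0)=0$ parametrizes the Cauchy trajectory.*

*Proof* By (7), (10) and (11), all blocks are positive definite on $\mathcal K$ when $\delta$ is small. Moreover, the blocks (B4) are at least $s/2$ and the blocks (B7) are at least $1/2$.

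If $\mu>0$, the differential equation in (2) is equivalent to the five equations

$$s^pg^{(n)}_X(X',\partial X)+\mu\langle C,\partial X\rangle=0,\qquad\partial\in\{\partial_{u_1},\partial_{u_2},\partial_{u_3},\partial_s,\partial_w\}.\tag{18}$$

They form a linear system for $(\zeta,v,\mu)$. By (A3), the matrix block contributes $g_W(D,\partial Z)$ to the first term. A scalar block $x$ contributes $(x'/s)(x/s)^{-\theta}\,\partial x$. In this proof, $\mathcal E(y)$ denotes an affine function of $(\zeta,v)$ all of whose coefficients are $O(y)$, uniformly on $\mathcal K$.

*The direction $u_j$.* The cost does not depend on $u_j$. The block (B1) contributes $\mathcal E(1)$. By (1), the blocks (B3) contribute

$$H\left[\frac{\zeta_j-1-\xi_j}{(1+\xi_j)^\theta}+\frac{\zeta_j+1-\xi_j}{(1-\xi_j)^\theta}\right]=H\big[h'(\xi_j)\zeta_j+p\,h(\xi_j)\big].$$

Put $y_i=(1+\sigma_ie^\tau)/(1+\sigma_i)\ge1$. The block of (B4) with indices $i,j$ contributes

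$$\eta_{ij}\,\frac{-(1+\sigma_i)^{-1}+\eta_{ij}(\zeta_j-\xi_j)}{(y_i+\eta_{ij}\xi_j)^\theta}=-Hc_{ij}\,\psi(\tau-a_i)+\mathcal E(\eta_{ij}^2).$$

The blocks (B7) contribute $\mathcal E(H^2L^2/N)=\mathcal E(1/H)$ in total. We add these terms and divide by $H$. By (10) and Lemma 4.2, the result is (15) with $\mathcal E(\delta)$ in place of $O(\delta)$.

*The direction $s$.* The blocks (B1), (B3) and (B4) contribute $\mathcal E(m)$ in total. The blocks (B5) contribute $-R$, and the blocks (B6) contribute

$$-\frac{\rho^2}R\left(\frac s{1+\rho(1-s)/R}\right)^\theta.$$

The cost term is $\mu\rho$. Dividing by $\rho$ and using (11), we get (16) with error $\mathcal E(\delta)$.

*The direction $w$.* The blocks (B1), (B2) and (B7) contribute $\beta g_W(D,E)$, $-v$ and $\mathcal E(HL/N)$, respectively. The cost term is $-\mu$. This gives (17) with error $\mathcal E(\delta)$.

Without the error terms, the system is triangular in the order $\zeta,\mu,v$. Its coefficients are $O(1)$. Its diagonal entries are $h'(\xi_j)$, $1$ and $1+\beta^2r^\theta g_W(E,E)$, and each of them is at least $1$. Its inverse is therefore $O(1)$.

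It follows that, for small $\delta$, the full system has a unique solution, which is $O(1)$ and of class $C^1$ on $\mathcal K$. At this solution each term $\mathcal E(\delta)$ is $O(\delta)$. Finally, (16) gives $\mu\ge1/2$. Hence $t$ is a valid parameter, and the last assertion follows from uniqueness in (2). □

We can now prove the main result.

**Theorem 5.1** *Let $\theta\ge1$ and $0<\varepsilon<1$, and let $g$ be a $C^1$ metric on $S^d_{++}$ satisfying* (A3) *and* (A4). *There are $c>0$ and $n_0$, depending on $g$ and $\varepsilon$, with the following property. For each $n\ge n_0$ there is a normalized problem of order $n$, with one block of order $d$, scalar blocks otherwise, and a five-dimensional feasible set, whose Cauchy trajectory for the metric (4) exists on an interval $[0,T]$ and satisfies*

$$\Delta(X(t))\ge1-\varepsilon\qquad\text{for }0\le t\le T.$$

*Moreover:*

(i) *$T\ge\exp(c\sqrt n)$ if $\theta>1$, and $T\ge cn^{1/5}$ if $\theta=1$;*

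(ii) *the length of this arc is at least $cn$ if $\theta=2$, and at least $\exp(c\sqrt n)$ if $\theta>2$.*

*Proof* Set $\delta_*=\delta$ if $p>0$, and $\delta_*=L\delta$ if $p=0$. We will first choose $\beta$ small and then require $\delta_*$ to be small. Consider the solution from Lemma 5.1 on any interval $[0,\tau_1]$ on which it lies in $\mathcal K$.

*Step 1: $\xi$ follows the loop.* Let $z_j=h(\xi_j)-h(\gamma_j(\tau/\beta))$. By (9) and (15),

$$z_j'+pz_j=O(\delta),\qquad z_j(0)=0.$$

Since $\tau\le L$, both $z_j$ and $z_j'$ are $O(\delta_*)$. Applying $h^{-1}$, we obtain

$$\xi=\gamma(\tau/\beta)+O(\delta_*),\qquad\beta\zeta=\gamma'(\tau/\beta)+O(\delta_*).\tag{19}$$

For small $\delta_*$, this keeps $\xi$ at a positive distance from the boundary of $\mathcal U$.

*Step 2: the loop acts on $w$.* Substituting (14) into (17) gives

$$\big(1+\beta^2r^\theta g_W(E,E)\big)v=g_W(\beta B\zeta,E)+\beta\,g_W(\beta E-I-B\xi,E)-\mu+O(\delta).$$

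By (19), $W$ is within $\beta\|E\|+O(\delta_*)$ of $I+B\gamma(\tau/\beta)$. The metric is bounded and Lipschitz on the compact set containing these matrices, and $1/2\le\mu\le3$ for small $\delta$. Consequently,

$$\big|v-q(\tau/\beta)+\mu\big|\le K_0\beta+O(\delta_*),\tag{20}$$

where $K_0$ is independent of $\beta$, $H$, $L$ and $n$.

Let $Q(x)=\int_0^x(q-4)$, which is periodic by Lemma 4.1(iii). We now fix $\beta$ so small that, in addition to the conditions of Sect. 4,

$$K_0\beta\le\tfrac12,\qquad2\beta\max|Q|\le f'(3/2).\tag{21}$$

By (16), $\mu\le2+O(\delta)$. For small $\delta_*$, estimate (20) therefore yields

$$v-1\ge q(\tau/\beta)-4=Q'(\tau/\beta).\tag{22}$$

*Step 3: $w$ stays small.* We have

$$\frac d{d\tau}\big(f'(w)-f'(s)\big)=-e^{p\tau}(v-1),\qquad f'(w)-f'(s)=\int_s^{sr}y^{-\theta}dy=e^{p\tau}f'(r).$$

Both $w$ and $s$ equal $1$ at $\tau=0$. Using (22) and integrating by parts, we find

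$$e^{p\tau}f'(r)\le-\beta e^{p\tau}Q(\tau/\beta)+\beta p\int_0^\tau e^{px}Q(x/\beta)\,dx\le2\beta e^{p\tau}\max|Q|.$$

By (21), $r\le3/2$. Also $r'/r=1-r^pv$ is bounded, so $r$ stays away from zero on bounded intervals. Together with Step 1, this shows that the solution exists and remains in $\mathcal K$ on all of $[0,L]$.

Along it, $w=sr\le3/2$. Lemma 4.3 then gives $\Delta\ge1-\varepsilon$ up to the time

$$T=t(L)\ge\frac12\int_0^Le^{p\tau}d\tau.\tag{23}$$

*Step 4: the choice of $H$ and $L$.* If $p>0$, take $H$ to be a large constant and $L$ the largest integer allowed by (8). For large $n$, the quantity $\delta_*=1/H+e^{-L}$ is as small as required, and $L$ is of order $\sqrt n$.

If $p=0$, take $H=H_0L$ with a large constant integer $H_0$, and again let $L$ be as large as (8) allows. Then $\delta_*=1/H_0+Le^{-L}$ is small, and $L$ is of order $n^{1/5}$. In both cases (i) follows from (23).

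The blocks (B5) alone give $g_X^{(n)}(X',X')\ge Rs^{2-\theta}$. The length of the arc is thus at least

$$\sqrt R\int_0^Le^{(\theta-2)\tau/2}\,d\tau.$$

Since $\sqrt R\ge L$, this proves (ii). □

For kernel metrics the upper and lower bounds combine into a dichotomy. Let $T_M(n,\varepsilon)$ be the supremum, over normalized problems of order $n$, of the first time at which the Cauchy trajectory of $g^M$ has $\Delta\le\varepsilon$. Let $\Lambda_M(n,\varepsilon)$ be the supremum of the length travelled up to that time. Both are taken to be $+\infty$ if some trajectory never reaches this accuracy.

**Corollary 5.1** *Let $M$ be a kernel of degree $\theta\ge1$, and fix $0<\varepsilon<1$. For large $n$, the following bounds hold with constants depending on $M$ and $\varepsilon$:*

| Quantity | Degree | $M=M_\theta$ | $M\ne M_\theta$ |
|---|---|---|---|
| $T_M(n,\varepsilon)$ | $\theta=1$ | $O(\log n)$ | $\ge cn^{1/5}$ |
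| $T_M(n,\varepsilon)$ | $\theta>1$ | $O(1)$ | $\ge\exp(c\sqrt n)$ |
| $\Lambda_M(n,\varepsilon)$ | $\theta=2$ | $O(\sqrt n)$ | $\ge cn$ |
| $\Lambda_M(n,\varepsilon)$ | $\theta>2$ | $O(\sqrt n)$ | $\ge\exp(c\sqrt n)$ |

*Proof* The upper bounds follow from Proposition 3.1 and (3). If $M\ne M_\theta$, then $g^M$ satisfies (A3) and (A4) with $d=2$, by Lemma 3.1. Equation (2) involves only the restriction of the metric to the feasible set, and for the problems of Sect. 4 this restriction is given by (4). Apply Theorem 5.1 with $(1-\varepsilon)/2$ in place of $\varepsilon$. □

Finally, for $\theta>1$, assumption (A3) cannot be omitted from Theorem 5.1.

**Proposition 5.1** *Let $g$ be a $C^1$ metric on $S^d_{++}$ that equals $\nabla^2\varphi_\theta$ outside a compact set, and let $0<\varepsilon<1$. For every normalized problem with the block structure of (4), the Cauchy trajectory exists for all $t\geq0$ and reaches $\Delta\le\varepsilon$ in time $O(n)$. The constant depends only on $g$ and $\varepsilon$.*

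*Proof* Put

$$J(t)=\int_0^t\operatorname{Diag}\big((G_Z-\nabla^2\varphi_\theta(Z))\dot Z,\,0\big)\,dt'.$$

By compactness and (3), the Frobenius norm of $J(t)$ is at most $K\sqrt{nt}$, where $K$ depends only on $g$. Integrating (2), we see that $X(t)$ satisfies (5) with $P=tC+J(t)$. On bounded time intervals $X(t)$ therefore stays in a compact set of strictly feasible points, which gives global existence.

Let $Y$ be as in the proof of Proposition 3.1. Minimality yields

$$t\langle C,X(t)-Y\rangle\le\varphi_\theta(Y)+2nK\sqrt{nt}.$$

By (6),

$$\Delta(X(t))\le\frac\varepsilon2+\frac{f(\varepsilon/2)+f'(n)}t+2K\sqrt{n/t},$$

and the claim follows because $f'(n)\le\log n$. □

Such metrics can satisfy (A4). For example, take $(1+\chi)\nabla^2\varphi_\theta$, where $\chi\ge0$ is smooth, compactly supported and not identically zero. Then $d\alpha_E=d\chi\wedge d\langle\nabla\varphi_\theta,E\rangle$, which is nonzero for a suitable $E$.

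## 6 Final Remarks

The Hessian hypothesis in [3, Theorem 5.1] identifies the Cauchy trajectory with the central path. For homogeneous kernel metrics of degree $\theta>1$, we have shown that it is necessary even for a much weaker conclusion: that a fixed relative accuracy is reached in time polynomial in $n$. A single block of order two is enough to exhibit the failure.

Our results concern a finite, though long, part of the trajectory, and they do not assert convergence to a nonoptimal point. For $\theta>1$, the constraints contain numbers of size $\exp(-\Theta(\sqrt n))$, to which the bound of Proposition 3.1 is insensitive. For $\theta=2$, length is the usual measure of the work of a short-step method. In that measure the loss we prove is from $\sqrt n$ to $n$.

We do not know whether the exponent $\sqrt n$ in Theorem 5.1 is the best one valid for all non-Hessian metrics. For $\theta=1$ the present construction gives only a polynomial bound, because each loop then occupies a bounded amount of time.

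## References

1. Bayer, D.A., Lagarias, J.C.: The nonlinear geometry of linear programming. II. Legendre transform coordinates and central trajectories. Trans. Am. Math. Soc. **314**, 527–581 (1989)
2. Iusem, A.N., Svaiter, B.F., da Cruz Neto, J.X.: Central paths, generalized proximal point methods and Cauchy trajectories in Riemannian manifolds. SIAM J. Control Optim. **37**, 566–588 (1999)
3. da Cruz Neto, J.X., Ferreira, O.P., Oliveira, P.R., Silva, R.C.M.: Central paths in semidefinite programming, generalized proximal-point method and Cauchy trajectories in Riemannian manifolds. J. Optim. Theory Appl. **139**, 227–242 (2008)
4. López, J., Ramírez C., H.: On the central paths and Cauchy trajectories in semidefinite programming. Kybernetika **46**, 524–535 (2010)
5. Alvarez, F., Bolte, J., Brahic, O.: Hessian Riemannian gradient flows in convex programming. SIAM J. Control Optim. **43**, 477–501 (2004)
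6. Müller, J., Çaycı, S., Montúfar, G.: Fisher–Rao gradient flows of linear programs and state-action natural policy gradients. arXiv:2403.19448
7. Hiai, F., Petz, D.: Riemannian metrics on positive definite matrices related to means. Linear Algebra Appl. **430**, 3105–3130 (2009)
8. Arsigny, V., Fillard, P., Pennec, X., Ayache, N.: Geometric means in a novel vector space structure on symmetric positive-definite matrices. SIAM J. Matrix Anal. Appl. **29**, 328–347 (2007)
9. Gao, Y., Kamkari, H., Karrenbauer, A., Mehlhorn, K., Sharifi, M.: Physarum inspired dynamics to solve semi-definite programs. arXiv:2111.02291
10. Muramatsu, M.: Affine scaling algorithm fails for semidefinite programming. Math. Program. **83**, 393–406 (1998)
11. Muramatsu, M., Vanderbei, R.J.: Primal-dual affine-scaling algorithms fail for semidefinite programming. Math. Oper. Res. **24**, 149–175 (1999)
12. Bolte, J., Pauwels, E.: Curiosities and counterexamples in smooth convex optimization. Math. Program. **195**, 553–603 (2022)
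13. Deza, A., Nematollahi, E., Terlaky, T.: How good are interior point methods? Klee–Minty cubes tighten iteration-complexity bounds. Math. Program. **113**, 1–14 (2008)
14. Brockett, R.W.: On the rectification of vibratory motion. Sens. Actuators **20**, 91–96 (1989)
15. Horn, R.A., Johnson, C.R.: Topics in Matrix Analysis. Cambridge University Press, Cambridge (1991)
16. Duistermaat, J.J.: On Hessian Riemannian structures. Asian J. Math. **5**, 79–91 (2001)
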